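# Correction Complexity of Robust LMIs Under Relative Strong Feasibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note concerns sequential randomized algorithms for a robust linear matrix inequality (LMI) $F(x,\Delta)\preceq0$, whose iterates lie in a known convex set $\mathcal X$. We take the strong feasibility condition of Calafiore and Polyak as stated: every point of $\mathcal X$ within distance $\varepsilon$ of some $x^*\in\mathcal X$ is a solution. Let $x^*$ lie within distance $R$ of the initial point. If the whole ball around $x^*$ is feasible, $R^2/\varepsilon^2$ corrections suffice. Under the stated condition, we show that no algorithm has a bound depending on $R/\varepsilon$ alone. For every fixed ratio $R/\varepsilon>1$, there are sets $\mathcal X$, defined by an LMI of order $n$, on which every algorithm needs $n^{1-o(1)}$ expected corrections in the worst case. The hard problems have scalar constraints, sampled uniformly. The exponent is optimal, since a barrier recursion makes $O(n)$ corrections at fixed ratio, in any dimension. For polyhedra with $n$ inequalities, we prove the lower bound $n^{1/2-o(1)}$ at fixed ratio. The proofs construct error-correcting codes whose distance has a semidefinite certificate of nearly linear size.**

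***Index Terms*—Error-correcting codes, linear matrix inequalities (LMIs), lower bounds, randomized algorithms, strong feasibility.**

## I. Introduction

The subject of this note is the number of corrections needed to solve the robust feasibility problem

$$\text{find } x\in\mathcal X \text{ such that } F(x,\Delta)\preceq0,\qquad\forall\Delta\in\mathbf\Delta \tag{1}$$

from random samples of $\Delta$. Here $F(x,\Delta)=F_0(\Delta)+\sum_i x_iF_i(\Delta)$ is symmetric, and the known set $\mathcal X$ has the form

$$\mathcal X=\{x\in\mathbb R^m: L(x)\succeq0\} \tag{2}$$

where $L$ is an affine map into the symmetric $n\times n$ matrices. We say that $\mathcal X$ has *order* $n$.

Calafiore and Polyak [6] proposed a projected subgradient recursion for (1). Their *strong feasibility* condition [6, eq. (7)] asks for $x^*\in\mathcal X$ and $\varepsilon>0$ such that

$$F(x,\Delta)\preceq0,\qquad\forall x\in\mathcal X:\ \|x-x^*\|\le\varepsilon,\quad\forall\Delta\in\mathbf\Delta. \tag{3}$$

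Let $x_0\in\mathcal X$, $\|x_0-x^*\|\le R$, and $\kappa\doteq R/\varepsilon$. With relaxation parameter one, the proof of [6, Th. 1] bounds the number of corrections by $\kappa^2$. The bound involves neither the dimension nor the set $\mathcal X$.

Condition (3) is relative to $\mathcal X$. This is natural, because it then depends only on the solution set of (1), and not on the values of $F$ outside $\mathcal X$. The proof in [6], however, uses a point of the ball that may lie outside $\mathcal X$. It is valid when the whole ball is feasible. We ask what can be achieved, by any algorithm, under (3) itself.

The answer is governed by the order of $\mathcal X$. For each fixed $\kappa>1$, some sets of order $n$ force $n^{1-o(1)}$ expected corrections on every algorithm with iterates in $\mathcal X$ (Theorem 1). This includes $\kappa=1.01$, for which the bound of [6] allows a single correction. Conversely, $O(n\kappa^2\ln(4\kappa))$ corrections suffice on every set of order $n$ (Theorem 2).

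The finite convergence results in [19], [3], and [14] assume a full ball of feasible points. Ellipsoid and cutting-plane methods [13], [18], [5] and the scenario approach [4] have guarantees that grow with the dimension. The classical Euclidean lower bounds [16] concern a full ball, and so cannot exceed order $\kappa^2$. We know of no published lower bound under (3) that grows with the order of $\mathcal X$ at fixed $\kappa$.

The idea of our construction is to place the codewords of a good code in $\mathcal X$, so that any point of $\mathcal X$ near a codeword retains information about *every* message symbol. The convex hull of the codewords has this property, but its direct description is exponentially long in the message length. The main work is to obtain a description of nearly linear size (Section II).

Several ingredients are known. Lemma 2 uses product codes [8], and Lemma 3 uses the distance amplification of [2]. Distances of linear programming relaxations of codes were studied in [9], and sum-of-squares distance certificates for expander-based codes in [12]. The passage from a factorization to a convex set follows [20], [10], and the final sampling argument is that of [7]. Theorem 2 adapts the barrier regularization of [1]. The contribution of this note is Theorem 1 and the construction behind it.

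## II. Preliminaries and Distance Certificates

Fix $\mathcal X,x_0,R,\varepsilon$. A problem (1), together with a distribution of $\Delta$, is *admissible* if:

- condition (3) holds for some $x^*\in\mathcal X$ with $\|x^*-x_0\|\le R$;
- the violation probability $V(x)\doteq\Pr\{F(x,\Delta)\not\preceq0\}$ is positive whenever $x\in\mathcal X$ is not a solution, as in [6, Assumption 1].

An *algorithm* knows $\mathcal X,x_0,R,\varepsilon$. At iteration $t\geq1$ it chooses $x_t\in\mathcal X$, and then receives an independent sample $\Delta^t$ together with the whole function $F(\cdot,\Delta^t)$. The iteration is a *correction* if $F(x_t,\Delta^t)\not\preceq0$. The algorithm may randomize and may use all earlier samples, violated or not. Its memory and computation are unrestricted. It learns about $F$ only through the samples.

A *code* is a linear map $E:\mathbb F_q^k\to\mathbb F_q^\ell$, with dimension $k$ and length $\ell$. Let $D_E(c,c')$ be the fraction of positions at which $E(c)$ and $E(c')$ differ. We write $[\,\cdot\,]$ for the indicator of a statement.

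Let $c\mapsto M(c)\succeq0$ be a matrix function on $\mathbb F_q^k$ with a fixed block-diagonal structure. Its *size* is the sum of the squared orders of its blocks. We say that $M$ *certifies* a function $f$ if $f(c)=\mathbf{Tr}\,WM(c)$ for all $c$, for some constant $W\succeq0$. Nonnegative combinations of certified functions are certified.

*Definition 1:* $M$ is a *certificate of gain* $\theta>0$ for $E$ if, for each $c'$ and $i$, it certifies

$$c\mapsto D_E(c,c')-\theta\,[c_i\ne c_i']. \tag{4}$$

It is *diagonal* if all its blocks have order one.

A code with a certificate is injective, so $k\le\ell$.

*Lemma 1:* If $k<\ell\le q$, there is a code of dimension $k$ and length $\ell$ with a diagonal certificate of gain $1-k/\ell$ and size $q^k$.

*Proof:* Take the Reed–Solomon code, which evaluates polynomials of degree less than $k$ at $\ell$ distinct points. The functions (4) are then nonnegative. The matrix with diagonal entries $[c=b]$, $b\in\mathbb F_q^k$, certifies every nonnegative function. □

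The next lemma shows that, in a power of a code, the size of the original certificate enters only once.

*Lemma 2:* Let $E$ have dimension $k$, length $\ell$, and a certificate of gain $\theta$ and size $s$. For each integer $v\ge1$, there is a code of dimension $k^v$ and length $\ell^v$ with a certificate of gain $\theta^v$ and size at most $v\ell^{v-1}s$. It is diagonal if the original certificate is.

*Proof:* Regard a message $c$ as an array $c^{(0)}$ with $v$ axes of length $k$. Obtain $c^{(t)}$ from $c^{(t-1)}$ by applying $E$ to every line parallel to axis $t$. The new codeword is $c^{(v)}$.

The new certificate is the direct sum of the old certificate, evaluated at the contents of each line to which $E$ is applied. Stage $t$ has $\ell^{t-1}k^{v-t}\le\ell^{v-1}$ lines, which gives the size bound.

Fix $c'$ and $i=(i_1,\dots,i_v)$. Let $D_t$ be the fraction of $j\in\{1,\dots,\ell\}^t$ for which $c^{(t)}$ and $c'^{(t)}$ differ at $(j,i_{t+1},\dots,i_v)$. Thus $D_0=[c_i\ne c_i']$, and $D_v$ is the relative distance between the new codewords.

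The function $D_t-\theta D_{t-1}$ is the average of the functions (4), with index $i_t$, over the lines $(j_1,\dots,j_{t-1},*,i_{t+1},\dots,i_v)$. It is therefore certified, and so is

$$D_v-\theta^vD_0=\sum_{t=1}^v\theta^{v-t}(D_t-\theta D_{t-1}).\qquad\square$$

For $\theta^v$ to be near one, the loss $1-\theta$ must be small compared with $1/v$. We achieve this with expanders, and this is the only step that needs nondiagonal blocks.

By [15], for all $\ell$ and $d\ge3$ there is a $d$-regular bipartite multigraph with $\ell$ vertices on each side whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}$. Let $A$ be its biadjacency matrix divided by $d$, and let a bar denote the mean of the entries of a vector. Then

$$\|Ae-\bar e\mathbf 1\|^2\le\frac4d\|e\|^2,\qquad\forall e\in\mathbb R^\ell. \tag{5}$$

*Lemma 3:* Let $E$ have dimension $k$, length $\ell$, and a certificate $M$ of gain $\theta$ and size $s$. Let $d$ be an integer with $4/\theta^2<d<q$. Then there is a code $E'$ of dimension $k$ and length $q\ell$ with a certificate of gain and size

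$$\theta'=\Big(1-\frac dq\Big)\Big(1-\frac4{d\theta^2}\Big),\qquad s'\le2k\ell q^{d+1}(2\ell q^d+s).$$

*Proof:* For each row $g$ of $A$, list its $d$ neighbors with multiplicity. Let $B_g(c)\in\mathbb F_q^d$ consist of the symbols of $E(c)$ at these neighbors. The word $E'(c)$ lists, for every $g$, all $q$ values of the polynomial of degree less than $d$ with coefficients $B_g(c)$.

Let $z(c)$ be the vector of all indicators $[E(c)_j=a]$ and $[B_g(c)=B]$, with $a\in\mathbb F_q$ and $B\in\mathbb F_q^d$. It has at most $2\ell q^d$ entries $z_\omega(c)$. For all $i$, $a$, and $\omega$, the new certificate has the blocks

$$[c_i=a]\,z(c)z(c)^T,\qquad[c_i=a]\,z_\omega(c)M(c). \tag{6}$$

These are positive semidefinite and satisfy the size bound.

Fix $c'$ and $i$, and put

$$\chi=[c_i\ne c_i'],\qquad e_j=[E(c)_j\ne E(c')_j],\qquad Z_g=[B_g(c)=B_g(c')].$$

Each of $e_j$, $1-e_j$, and $Z_g$ is a linear form in $z(c)$. Also, $\chi=\sum_{a\ne c'_i}[c_i=a]$. The vectors $e$ and $Z$ are binary and satisfy $Z^TAe=0$. Expanding the squares therefore gives

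$$\begin{aligned}\frac4d-\theta^2\bar Z={}&2\theta\bar Z(\bar e-\theta)+\frac1\ell\|Ae-\bar e\mathbf 1+\theta Z\|^2\\&+\frac1\ell\Big(\frac4d\|e\|^2-\|Ae-\bar e\mathbf 1\|^2\Big)+\frac4{d\ell}\|\mathbf 1-e\|^2.\end{aligned} \tag{7}$$

By (5), the last three terms are positive-semidefinite quadratic forms in $z(c)$. Their products with $\chi$ are certified by the first family in (6).

The product of the first term with $\chi$ equals $2\theta\chi\bar Z(\bar e-\theta\chi)$. Since $\bar e-\theta\chi$ is the function (4), this product is certified by the second family. Hence

$$\chi\Big(\frac4{d\theta^2}-\bar Z\Big) \tag{8}$$

is certified.

If $Z_g=0$, the two polynomials at $g$ agree at fewer than $d$ points. Consequently,

$$D_{E'}(c,c')-\Big(1-\frac dq\Big)\chi(1-\bar Z) \tag{9}$$

is an average over $g$ of nonnegative functions of the pair $(c_i,B_g(c))$. Each such function is a nonnegative combination of diagonal entries of the first family in (6), so (9) is certified. Adding $1-d/q$ times (8) to (9) gives $D_{E'}(c,c')-\theta'\chi$. □

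We now turn a certificate into a set $\mathcal X$.

*Lemma 4:* Let $E$ have dimension $k$, length $\ell$, and a certificate $M$ of gain $\theta$ and size $s$. Put $N=s+2q\ell$. There are a set $\mathcal X$ of order and dimension at most $N$, points $x_0\in\mathcal X$ and $x^c\in\mathcal X$ for $c\in\mathbb F_q^k$, and affine functions $u_{ia}$ such that, for all $x\in\mathcal X$, $c$, and $i$,

$$u_{ia}(x)\ge0,\qquad\sum_{a\in\mathbb F_q}u_{ia}(x)=1,\qquad\|x^c-x_0\|\le1, \tag{10}$$

$$\theta\,\big(1-u_{i,c_i}(x)\big)\le\|x-x^c\|. \tag{11}$$

If $M$ is diagonal, $\mathcal X$ is a polyhedron with at most $N$ inequalities.

*Proof:* Let $x^c=(u^c,w^c,M(c))$, where $u^c_{ia}=[c_i=a]$ and $w^c_{ja}=[E(c)_j=a]$. Let $\mathcal A$ be the affine hull of these points and $x_0$ their mean. Define

$$\mathcal X=\{(u,w,Y)\in\mathcal A: u\ge0,\ w\ge0,\ Y\succeq0\}.$$

For $\tau>0$, consider the Euclidean norm

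$$\|(u,w,Y)\|^2=\frac1\ell\|w\|_2^2+\tau\big(\|u\|_2^2+\|Y\|_F^2\big).$$

In coordinates on $\mathcal A$ that are orthonormal for this norm, $\mathcal X$ has the form (2), with the stated order and dimension. The equations in (10) hold at every $x^c$, and hence on $\mathcal A$.

By linearity, each symbol of a uniformly random codeword is either uniform or identically zero. Therefore $w$ contributes at most $1-1/q$ to $\|x^c-x_0\|^2$. A sufficiently small $\tau$ completes the proof of (10).

Fix $c'$ and $i$, and let $W\succeq0$ be the matrix that certifies (4). The affine identity

$$1-\frac1\ell\langle w^{c'},w\rangle-\theta(1-u_{i,c_i'})=\mathbf{Tr}\,WY$$

holds at every $x^c$, and hence on $\mathcal A$. Its right side is nonnegative on $\mathcal X$. Since $\|w^{c'}\|_2^2=\ell$, the Cauchy–Schwarz inequality gives

$$\theta(1-u_{i,c_i'})\le\frac1\ell\langle w^{c'},w^{c'}-w\rangle\le\|x-x^{c'}\|.\qquad\square$$

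## III. Lower Bound for the Feasible Case

The main result bounds both the number of corrections and the number of samples needed to reach a prescribed violation probability.

*Theorem 1:* Let $0<\delta<1/2$, let $n$ be sufficiently large in terms of $\delta$, and consider any one of the following cases.

| Case | Description of $\mathcal X$ | Ratio $\kappa$ | Exponent $\sigma$ |
|---|---|---|---|
| a) | LMI of order at most $n$ | $1+\delta$ | $1-\delta$ |
| b) | at most $n$ linear inequalities | $1+\delta$ | $1/2-\delta$ |
| c) | at most $n$ linear inequalities | $n^\delta$ | $1-\delta$ |

There exist a set $\mathcal X$ of this description, of dimension at most $n$, and a point $x_0\in\mathcal X$ such that, with $R=1$ and $\varepsilon=1/\kappa$, the following hold for every algorithm.

1) On some admissible problem, consisting of finitely many scalar inequalities sampled uniformly, the expected number of corrections is at least $n^\sigma$.

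2) Let $0<p\le1/8$ and $t\le n^\sigma/p$. On some admissible problem with scalar inequalities, the point $\hat x\in\mathcal X$ chosen after $t$ samples satisfies $\Pr\{V(\hat x)>p\}>1/3$.

*Proof:* We first construct the codes. Let $b$ and $r$ be positive integers, to be fixed in terms of $\delta$. Let the integer $v$ tend to infinity, and let $q$ be the power of two with $v^3\le q<2v^3$. In each case the final code has dimension $k=v^{rv}$. We estimate its gain $\theta$ and the number $N$ of Lemma 4.

*Case a).* The construction has three stages.

First, take the code of Lemma 1 with dimension $v$ and length $2rv$, and apply Lemma 2 with power $r$. The resulting code has

$$k_1=v^r,\qquad\ell_1=(2rv)^r,\qquad\theta_1=\Big(1-\frac1{2r}\Big)^r\ge\frac12,\qquad s_1\le r\ell_1q^v.$$

Second, apply Lemma 3 with $d=bv$. The dimension is unchanged, and

$$\ell_2=q\ell_1=v^{r+3+o(1)},\qquad\theta_2\ge1-\frac b{v^2}-\frac{16}{bv},\qquad s_2\le v^{(6b+o(1))v}.$$

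The last estimate holds because $s_2$ is at most $q^{2d}$ times a polynomial in $v$.

Third, apply Lemma 2 with power $v$. This gives

$$\theta\ge1-\frac bv-\frac{16}b,\qquad N\le v^{(r+6b+3+o(1))v}.$$

Set $C=r+6b+4$.

*Case b).* Take Lemma 1 with dimension $v$ and length $brv^2$, and apply Lemma 2 with power $rv$. The certificate is diagonal, and

$$\theta\ge1-1/b,\qquad N\le v^{(2r+3+o(1))v}.$$

Set $C=2r+4$.

*Case c).* Take Lemma 1 with dimension $v$ and length $2v$, and apply Lemma 2 with power $rv$. The certificate is diagonal, and

$$\theta=2^{-rv},\qquad N\le v^{(r+3+o(1))v}.$$

Set $C=r+4$.

Now fix $b$ so that $1-16/b>1/(1+\delta)$, and then $r$ so that $r/C>\sigma$. Given $n$, choose the largest $v$ with $v^{Cv}\le n$. Since $(v+1)\ln(v+1)\sim v\ln v$, we have $\ln k/\ln n\to r/C$. In case c), we also have $1/\theta=n^{o(1)}$. Thus, in all three cases and for all large $n$,

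$$N\le n,\qquad k\ge64n^\sigma,\qquad\theta(1-2/q)\ge1/\kappa. \tag{12}$$

Let $\mathcal X$ and $x_0$ be given by Lemma 4. For a message $c$, define the scalar constraints

$$F^c(x,i)=\frac2q-u_{i,c_i}(x),\qquad i=1,\dots,k. \tag{13}$$

If $x\in\mathcal X$ and $\|x-x^c\|\le1/\kappa$, then (11) and (12) give $u_{i,c_i}(x)\ge2/q$ for all $i$. Hence (3) holds with $x^*=x^c$. By (10), the problem is admissible whenever every index has positive probability.

Draw $c$ uniformly at random. Until index $i$ is sampled, $c_i$ is uniform and independent of everything the algorithm has seen. By (10), at any $x\in\mathcal X$ at most $q/2$ symbols $a$ satisfy $u_{ia}(x)\ge2/q$. Therefore the current point violates any given unseen constraint with conditional probability at least $1/2$.

To prove 1), sample the indices uniformly. Almost surely each index appears, and its first appearance is a correction with probability at least $1/2$. The expected number of corrections, averaged over $c$, is at least $k/2\ge n^\sigma$. The same bound then holds for some fixed $c$.

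To prove 2), draw a uniform index with probability $8p$, and otherwise draw the trivial constraint $-1\le0$. The expected number of indices seen in $t$ samples is at most $8pt\le k/8$. Let $\phi$ be the fraction of the $k$ constraints violated by $\hat x$. Then $\mathbb E\phi\ge7/16$. Since $\phi\le1$,

$$\Pr\{\phi>1/8\}\ge\frac{7/16-1/8}{7/8}=\frac5{14}>\frac13.$$

Again the bound holds for some fixed $c$, and $V(\hat x)=8p\phi$. □

*Remarks:* The set $\mathcal X$ is fixed before the algorithm is chosen and is fully known to it. No change of stepsizes, preconditioning, or use of stored constraints can therefore remove the dependence on $n$. Part 1) does not rely on rare scenarios, since there are at most $n$ of them and they are equally likely.

## IV. Algorithm With Linear Dependence on the Order

We next show that the exponent in case a) cannot be raised. Let $\kappa\ge1$, since otherwise $x_0$ is already a solution.

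We may assume that $L(x)\succ0$ for some $x$. Indeed, the kernel of $L$ at a relative interior point of $\mathcal X$ is contained in the kernel of $L(x)$ throughout the affine hull of $\mathcal X$. We can restrict $x$ to this hull and delete the common kernel. This preserves (3) and does not increase the order.

Let $\mathcal D=\{x\in\mathcal X:\|x-x_0\|\le R\}$. On its interior define

$$\psi(x)=-\ln\det L(x)-\ln\big(R^2-\|x-x_0\|^2\big).$$

Let $\|h\|_x=(h^T\nabla^2\psi(x)h)^{1/2}$, with dual norm $\|\cdot\|_x^*$. The function $\psi$ is self-concordant, and we use two standard consequences [17, Ths. 4.1.5 and 4.1.7]. For interior points $x$ and $y$,

$$\|h\|_x\le1\ \Longrightarrow\ x+h\in\mathcal D, \tag{14}$$

$$\psi(y)\ge\psi(x)+\nabla\psi(x)^T(y-x)+\rho-\ln(1+\rho),\qquad\rho=\|y-x\|_x. \tag{15}$$

Put $\alpha=1/(4\kappa)$, $\lambda=\alpha/2$, and $\xi_0=0$. After $j$ corrections, the algorithm uses the point

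$$y_j=\arg\min_y\{\psi(y)+\xi_j^Ty\}. \tag{16}$$

It keeps this point until a sample $\Delta$ is violated. It then sets

$$g_i=\mathbf{Tr}\,F_i(\Delta)F_+(y_j,\Delta),\qquad h_j=g/\|g\|_{y_j}^*,\qquad\xi_{j+1}=\xi_j+\lambda h_j \tag{17}$$

where $F_+$ is the positive part of $F$. The direction $g$ is the one used in [6].

*Theorem 2:* Let $\mathcal X$ have order $n$ and any dimension, and let $\kappa\ge1$. On every admissible problem, the recursion (16), (17) makes at most

$$T=64(n+1)\kappa^2\ln(4\kappa)$$

corrections. With probability one, it reaches a solution of (1) in finitely many iterations.

*Proof:* At a correction, every solution $y$ of (1) satisfies

$$g^T(y-y_j)=\mathbf{Tr}\,F(y,\Delta)F_+(y_j,\Delta)-\|F_+(y_j,\Delta)\|_F^2<0. \tag{18}$$

In particular, $g\ne0$. Define

$$z=\frac{(1-2\alpha)x^*+\alpha y_0}{1-\alpha}.$$

By (14), there is $y'\in\mathcal D$ with $h_j^Ty'=h_j^Ty_j+1$. The point

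$$(1-\alpha)z+\alpha y'=(1-2\alpha)x^*+\alpha y_0+\alpha y'$$

belongs to $\mathcal X$ and is within distance $4\alpha R=\varepsilon$ of $x^*$. By (3), it is a solution. Substituting it in (18) yields

$$h_j^T(y_j-z)>\frac\alpha{1-\alpha}>\alpha. \tag{19}$$

Let $\Phi_j$ be the minimum value in (16). Since $\nabla\psi(y_j)=-\xi_j$, inequality (15) gives

$$\begin{aligned}\Phi_{j+1}-\Phi_j-\lambda h_j^Ty_j&\ge\min_{\rho\ge0}\{\rho-\ln(1+\rho)-\lambda\rho\}\\&=\lambda+\ln(1-\lambda)\ge-\lambda^2.\end{aligned}$$

Together with (19), this shows that the nonnegative quantity $U_j=\psi(z)+\xi_j^Tz-\Phi_j$ decreases by at least $\lambda\alpha-\lambda^2=\alpha^2/4$ at each correction.

We have $L(z)\succeq\alpha L(y_0)$ and, by concavity, $R^2-\|z-x_0\|^2\ge\alpha(R^2-\|y_0-x_0\|^2)$. Hence

$$U_0=\psi(z)-\psi(y_0)\le(n+1)\ln(1/\alpha),$$

which proves the bound on the corrections. Finally, $V$ is positive at any iterate that is not a solution, so such an iterate is almost surely corrected. □

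*Corollary 1:* Fix $\kappa>1$. Let $K(n)$ be the supremum, over all $\mathcal X$ of order at most $n$ and all $x_0,R,\varepsilon$ with $R/\varepsilon=\kappa$, of the minimax expected number of corrections on admissible problems. Then

$$\lim_{n\to\infty}\frac{\ln K(n)}{\ln n}=1.$$

*Proof:* Combine Theorem 2 with case a) of Theorem 1, for arbitrarily small $\delta\le\kappa-1$. □

*Remark:* Each correction requires the minimization (16), which involves only the known set $\mathcal D$. As in [18], one may stop when an iterate passes $\lceil p^{-1}\ln(3T+3)\rceil$ consecutive samples. There are at most $T+1$ iterates, so a union bound gives $V\le p$ at the output with probability at least $2/3$. At fixed $\kappa$, this uses $O(n\ln n/p)$ samples. Thus part 2) of Theorem 1 is also optimal in case a), up to a factor $n^{o(1)}$.

## V. Applications

### A. The Projected Recursion

Under (3), the recursion of [6] need not terminate, even in the plane. Let $\mathcal X=\mathbb R_+^2$, let $\Delta$ be uniform on $\{-1,1\}$, and let

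$$F(x,\Delta)=\Delta(x_1-x_2)-1.$$

Condition (3) holds with $x^*=0$ and $\varepsilon=1$.

Take the relaxation parameter $\eta=1.8$ from the experiments of [6], and start at $(a,0)$, where $a=9(\sqrt2-1)$. The violated constraint has gradient $(1,-1)$, and the stepsize [6, eq. (9)] is $\eta(a-1+\sqrt2)/2=a$. The next point is $(0,a)$. By symmetry, the corrections alternate between these two infeasible points forever. Theorem 1 of [6] should therefore be read with a full ball in its hypothesis.

### B. Approximate Feasibility and Growth Conditions

Theorem 2 of [6] minimizes the expectation of $\varphi(x,\Delta)=\|F_+(x,\Delta)\|_F$ with error $O(\mu R/\sqrt t)$, where $\mu$ bounds the subgradients. On the whole space, a convex function that grows at most linearly away from a minimizer has subgradients bounded by the growth constant. It is natural to ask whether linear growth on $\mathcal X$ alone suffices for the same rate.

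The question also arises in deterministic minimization. The preprint [11] states a dimension-free rate under a growth bound on the feasible set, while its proof applies that bound at a point that may be infeasible. The next result shows that growth on $\mathcal X$ alone is insufficient in both settings.

*Corollary 2:* Let $\mathcal X$ and $x_0$ be as in case a) of Theorem 1, and let $t\le n^{1-\delta}$.

1) For every algorithm, there are uniformly sampled scalar constraints and $x^*\in\mathcal X$, with $\|x^*-x_0\|\le1$ and $\varphi(x,\Delta)\le(1+\delta)\|x-x^*\|$ on $\mathcal X$, such that the point $\hat x$ chosen after $t$ samples has $\mathbb E\varphi(\hat x,\Delta)\ge1/2$.

2) For every deterministic method that queries values and subgradients at points of $\mathcal X$, there are a convex function $f$, a subgradient oracle, and $x^*\in\mathcal X$, with $\|x^*-x_0\|\le1$ and $0\le f(x)\le(1+\delta)\|x-x^*\|$ on $\mathcal X$, such that $f\ge1/2$ at each of the first $t$ queries.

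*Proof:* For 1), use $F(x,i)=1-u_{i,c_i}(x)$ and $x^*=x^c$. The growth bound follows from (11) and (12). For uniform $c$, each unseen constraint has conditional mean value $1-1/q$ at $\hat x$. The expected value of $\varphi$ is thus at least $(1-t/k)(1-1/q)\ge1/2$, and this holds for some fixed $c$.

For 2), use $f(x)=\max_i(1-u_{i,c_i}(x))$, which satisfies the same growth bound, and choose $c$ during the run. Call a pair $(i,a)$ *available* if $c_i$ is not yet fixed or has been fixed to $a$. At a query $x$, take an available pair minimizing $u_{ia}(x)$, breaking ties in a fixed order. Fix $c_i=a$, and return the value and gradient of $1-u_{ia}$.

For any completion of $c$, all pairs $(i,c_i)$ were available at every query, so every answer is correct for $f$. At each of the first $k$ queries some index is still unfixed. By (10), the returned value is then at least $1-1/q$. □

## VI. Conclusion

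When strong feasibility holds only relative to $\mathcal X$, the ratio $R/\varepsilon$ does not control the number of corrections. At each fixed ratio greater than one, the worst case over sets of order $n$ lies between $n^{1-o(1)}$ and $O(n)$, for algorithms with iterates in $\mathcal X$.

Three questions remain open. We have not removed the factor $n^{o(1)}$. We have not determined the joint dependence on $n$ and $R/\varepsilon$ when the ratio grows polynomially with $n$. For polyhedra at a fixed ratio, our bounds place the exponent between $1/2$ and $1$.

## References

[1] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," in *Proc. Conf. Learning Theory*, 2008.

[2] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inform. Theory*, vol. 38, 1992.

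[3] H. H. Bauschke, C. Wang, X. Wang, and J. Xu, "On the finite convergence of a projected cutter method," arXiv:1405.2877.

[4] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Contr.*, vol. 51, 2006.

[5] G. C. Calafiore and F. Dabbene, "A probabilistic analytic center cutting plane method for feasibility of uncertain LMIs," *Automatica*, vol. 43, 2007.

[6] G. Calafiore and B. T. Polyak, "Stochastic algorithms for exact and approximate feasibility of robust LMIs," *IEEE Trans. Automat. Contr.*, vol. 46, 2001.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inform. Comput.*, vol. 82, 1989.

[8] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inform. Theory*, vol. 4, 1954.

[9] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

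[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[11] B. Grimmer, "Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity," preprint, arXiv:1712.04104.

[12] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "List decoding of Tanner and expander amplified codes from distance certificates," in *Proc. IEEE Symp. Foundations of Computer Science*, 2023.

[13] S. Kanev, B. De Schutter, and M. Verhaegen, "An ellipsoid algorithm for probabilistic robust controller design," *Syst. Control Lett.*, vol. 49, 2003.

[14] V. I. Kolobov, S. Reich, and R. Zalas, "Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems," arXiv:1905.05660.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, vol. 47, 2018.

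[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA: Kluwer, 2004.

[18] Y. Oishi, "Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities," *Automatica*, vol. 43, 2007.

[19] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Amsterdam: Elsevier, 2001, pp. 409–422.

[20] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.
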